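# Tight Integrality Gaps for Customized Coverage Instrumentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The customized coverage probing problem asks for a cheapest set of probes that reveals which of $k$ desired program points a run has executed. Michini, Ohmann, Liblit, and Linderoth solve it with a set-covering formulation. We prove that, for every $k$, the worst-case integrality gap of this formulation is exactly $2k$. The lower bound holds on acyclic graphs. For fixed $k$, it survives the addition of $2^{n^{\Omega(1)}}$ arbitrary valid inequalities in the probe variables, chosen independently of the costs, where $n$ is the number of nodes. Auxiliary variables do help: we give an extended formulation of linear size per desired node with gap at most $k$. In particular, one desired node can be handled by a single minimum cut, although the set-covering gap in that case can remain $2-o(1)$ after $o(n^{1/3})$ rounds of Chvátal–Gomory cuts. Finally, for fixed $k\ge2$, no family of cost-independent linear relaxations of polynomial size has worst-case gap below $k$. Within this class, the set-covering formulation can be improved by a factor of two and no more.

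**Keywords:** program coverage • set covering • integrality gap • extended formulations

## 1. Introduction

A binary probe records whether a run of a program has reached a given location. Probes slow the program down, so one prefers to place few of them and deduce the remaining information from the control flow. Ohmann et al. (2016) formalized this task as the *customized coverage probing problem*, in which the user specifies the locations of interest and the locations that may be probed. They proved that it is NP-hard.

Michini et al. (2024) modeled the problem as a set-covering integer program with exponentially many constraints. On their benchmarks, the branch-and-bound trees are very small. They do not bound the strength of the linear relaxation, and we know of no later published bound. This leaves two questions: how weak can the relaxation be, and how much could a different formulation gain?

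We answer both in terms of the number $k$ of desired nodes. Our contributions are the following:

- The worst-case integrality gap of the set-covering formulation is exactly $2k$. The upper bound holds on all control flow graphs (Theorem 2), and it is approached on acyclic graphs with unit costs (Theorem 3).
- For fixed $k$, the gap stays at $2k-o(1)$ after adding $2^{\Omega(n^{1/(2k+1)})}$ arbitrary cost-independent valid inequalities in the probe variables (Theorem 4). For $k=1$, it stays at $2-o(1)$ after $o(n^{1/3})$ rounds of Chvátal–Gomory cuts (Theorem 5).
- The problem with one desired node reduces to a minimum cut. This gives a compact extended formulation that implies every set-covering constraint and has gap at most $k$ (Theorem 1).
- For fixed $k\ge2$ and $\varepsilon>0$, cost-independent linear relaxations with gap $k-\varepsilon$ require superpolynomial size, even on acyclic graphs (Theorem 6).

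None of these results uses a complexity assumption.

The factor of two has a simple source. A probe can distinguish two runs by lying on a route through the desired node, or by lying on a route around it. We show that an integral plan never needs one probe in both roles for the same desired node. A fractional solution, however, can use almost every variable in both roles, for all $k$ desired nodes at once.

Section 2 defines the problem and reviews related work. Section 3 proves the upper bounds. Section 4 gives the lower bounds for the set-covering formulation, and Section 5 gives the lower bound for general linear relaxations. Section 6 concludes.

## 2. Problem and Background

### 2.1. Input

An instance consists of a directed *control flow graph* (CFG) $G=(V,E)$, an entry node $s$ of in-degree zero, and three subsets of $V$: the exit nodes $T$, the instrumentable nodes $I$, and the desired nodes $D$. We write $k=|D|$. Probing $v\in I$ costs $c_v>0$.

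Paths may repeat nodes. Table 1 lists our notation. Vectors indexed by $I$ are extended by zero to $V$.

**Table 1.** Notation

| Notation | Meaning |
|---|---|
| $V(p)$ | Set of nodes on path $p$ |
| $\operatorname{int}(p)$ | Set of nodes that occur on $p$ in a position other than the first or last |
| $p\circ q$ | Concatenation of paths |
| $p\triangle q$ | Symmetric difference of $V(p)$ and $V(q)$ |
| $x(S)$ | $\sum_{v\in S}x_v$ |
| $[m]$ | $\{1,\dots,m\}$ |

### 2.2. Problem Definition

**Definition 1.** For $d\in D$, a *$d$-pair* consists of two $st$-paths $p^1,p^2$, with the same $t\in T$, such that $d\in V(p^1)\setminus V(p^2)$. A set $C\subseteq I$ *covers* $d$ if it meets $p^1\triangle p^2$ for every $d$-pair. It is a *coverage set* if it covers every $d\in D$.

This is the form of the definition given in Proposition 1 of Michini et al. (2024). We assume that $I$ is a coverage set. Adding instrumentable nodes to a coverage set gives another coverage set. Let $\operatorname{opt}(c)$ be the minimum cost of a coverage set, and $\operatorname{opt}_d(c)$ the minimum cost of a set that covers $d$. The linear relaxation of the set-covering formulation is

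$$
P_{\rm SC}=\{x\in[0,1]^I:\ x(p^1\triangle p^2)\ge1\ \text{ for all } d\in D \text{ and all $d$-pairs } (p^1,p^2)\}.
$$

**Definition 2.** A *relaxation* is a polyhedron $P\subseteq\mathbb R^I_{\ge0}$ that contains the characteristic vectors of all coverage sets. It may depend on $(G,s,T,I,D)$, but not on $c$. Its *gap* is the least $\rho\ge1$ such that

$$
\operatorname{opt}(c)\le\rho\,c^\top x\qquad\text{for all } x\in P \text{ and all } c>0. \tag{1}
$$

An *extended formulation* of $P$ is a linear system whose solution set projects onto $P$. Its *size* is its number of inequalities.

By continuity, (1) extends to all $c\ge0$, so we allow zero costs in the proofs. An inequality is *valid* if the characteristic vectors of all coverage sets satisfy it.

### 2.3. Example

**Example 1.** Let $G$ be the union of $\langle s,\alpha,u,d,w,\beta,t\rangle$ and $\langle\alpha,v,\beta\rangle$, with $T=\{t\}$, $D=\{d\}$, and $I=\{u,v,w\}$. The only covering constraint is $x_u+x_v+x_w\ge1$. Thus a probe can be placed before $d$, on the bypass, or after $d$. If we add the arc $(\beta,\alpha)$, a run can take both branches. The probe at $v$ becomes useless, and the constraint becomes $x_u+x_w\ge1$.

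### 2.4. Previous Work

Ohmann et al. (2016) and Michini et al. (2024) characterize coverage sets by forbidden *ambiguous triangles*. The witnesses of Section 3 refine these triangles. Chen et al. (2022) give an optimal linear-time algorithm for a different model, with full coverage, unit costs, and observations accumulated over any number of runs.

The closest gap results concern directed cuts. Saks et al. (2004) use a $k$-dimensional grid to show that the standard relaxation of directed multicut with $k$ pairs has gap approaching $k$. Chekuri and Madan (2017) and Lee (2017) prove matching hardness under the Unique Games Conjecture. In the *double cut* problem, no node may reach both of two terminals. Its arc version is solvable by maximum flow (see Bernáth and Pap 2013), and the path relaxation of its node version has gap 2 (Bérczi et al. 2017).

Our construction in Section 4 starts from the grid of Saks et al. and imposes a double-cut condition in each coordinate. Two things are needed beyond these precedents. First, the earlier gap examples contain cycles, and Example 1 shows that cycles can make probes useless. Second, we must prove that the factors $2$ and $k$ multiply.

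Section 5 adapts established methods. Ghosh and Tulsiani (2018) turn basic linear programming gaps for constraint satisfaction problems into Sherali–Adams gaps. Chan et al. (2016) turn Sherali–Adams gaps into size lower bounds. We give a direct proof along these lines for acyclic CFGs.

## 3. Upper Bounds

Fix $d\in D$, and let $H$ be $G$ with $d$ deleted. Write $u\leadsto v$ if $H$ has a $uv$-path, possibly with no arcs. Write $u\sim v$ if $u\leadsto v$ and $v\leadsto u$. Let $R$ be the set of nodes reachable from $s$ in $H$, let $Q$ be the set of nodes that reach $T$ in $H$, and let $W=R\cap Q$. A path of $H$ with both ends in $W$ lies entirely in $W$.

In this section, a path that starts or ends at $d$ is understood to visit $d$ only once.

### 3.1. Witnesses

**Definition 3.** A *witness* consists of nodes $\alpha,\beta\in W$, an $\alpha d$-path $\pi^1$, and a $d\beta$-path $\pi^3$. It must be of one of two types:

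- A *backward* witness has $\beta\leadsto\alpha$.
- A *forward* witness also includes an $\alpha'\beta'$-path $\pi^2$ in $H$ with at least one arc, where $\alpha'\sim\alpha$ and $\beta'\sim\beta$.

Its *parts* are $S_0=\{d\}$ and $S_j=\operatorname{int}(\pi^j)$ for $j=1,2,3$, with $S_2=\emptyset$ for a backward witness.

**Lemma 1.** *(i) For every witness, there is a $d$-pair with $p^1\triangle p^2\subseteq\bigcup_jS_j$. (ii) For every $d$-pair, there is a witness with $\bigcup_jS_j\subseteq p^1\triangle p^2$.*

**Proof.** (i) Whenever $u\leadsto v$, fix a $uv$-path $q_{uv}$ in $H$. For a backward witness, choose $t\in T$ with $\alpha\leadsto t$ and take

$$
p^1=q_{s\beta}\circ q_{\beta\alpha}\circ\pi^1\circ\pi^3\circ q_{\beta\alpha}\circ q_{\alpha t},\qquad
p^2=q_{s\beta}\circ q_{\beta\alpha}\circ q_{\alpha t}.
$$

For a forward witness, choose $t\in T$ with $\beta\leadsto t$. Put $q=q_{s\alpha}\circ q_{\alpha\alpha'}\circ q_{\alpha'\alpha}$ and $q'=q_{\beta\beta'}\circ q_{\beta'\beta}\circ q_{\beta t}$, and take

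$$
p^1=q\circ\pi^1\circ\pi^3\circ q',\qquad p^2=q\circ q_{\alpha\alpha'}\circ\pi^2\circ q_{\beta'\beta}\circ q'.
$$

In both cases, the two paths visit the same nodes outside $\bigcup_jS_j$.

(ii) Note that $V(p^2)\subseteq W$. Break $p^1$ into pieces at its visits to $V(p^2)$. Consider a piece that contains $d$, with first node $\alpha$ and last node $\beta$. Let $\pi^1$ be its portion up to the first visit to $d$, and let $\pi^3$ be its portion from the last visit to $d$. Their interiors avoid $p^2$. If $\beta\leadsto\alpha$ for some such piece, we have the required backward witness.

Otherwise, every such piece has $\alpha\leadsto\beta$, because any two nodes of $p^2$ are comparable under $\leadsto$. The pieces that avoid $d$ are themselves paths of $H$. Hence the successive visits of $p^1$ to $V(p^2)$ form a chain under $\leadsto$.

Fix one piece that contains $d$. By the chain property, every node common to $p^1$ and $p^2$ reaches $\alpha$ or is reached from $\beta$ in $H$. Let $\alpha'$ be the last node of $p^2$ with $\alpha'\leadsto\alpha$, and let $\beta'$ be the first with $\beta\leadsto\beta'$. Then $\alpha'\sim\alpha$ and $\beta'\sim\beta$. Since $\beta$ does not reach $\alpha$, the node $\alpha'$ strictly precedes $\beta'$ on $p^2$. The nodes between them are not on $p^1$, so this subpath serves as $\pi^2$. □

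The next lemma assigns at most one role to each probe.

**Lemma 2.** *If $C$ covers $d$, there are pairwise disjoint sets $C_0,\dots,C_3\subseteq C$ such that every witness has $S_j\cap C_j\ne\emptyset$ for some $j$.*

**Proof.** If $d\in C$, take $C_0=\{d\}$ and leave the other sets empty. Suppose that $d\notin C$. Call a path *clear* if its interior avoids $C$. By Lemma 1(i), no witness consists only of clear paths. Define

$$
\begin{aligned}
A&=\{v\in R:\text{ there is a clear $vd$-path}\},\\
B&=\{v\in Q:\text{ there is a clear $dv$-path}\},\\
A^*&=\{v:\ v\sim\alpha\text{ for some }\alpha\in A\cap W\},\\
F&=\{v\in W\setminus A^*:\ H\text{ has a clear path from $A^*$ to } v\}.
\end{aligned}
$$

The absence of clear backward and forward witnesses gives, respectively:

(a) No node of $B\cap W$ reaches a node of $A\cap W$ in $H$.

(b) There are no $\beta'\in F$ and $\beta\in B\cap W$ with $\beta'\sim\beta$.

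Since $A\cap B\subseteq W$, (a) gives $A\cap B=\emptyset$. By (b), $F\cap B=\emptyset$. Since $A\cap W\subseteq A^*$, we also have $F\cap A=\emptyset$. Thus the sets $C_0=\emptyset$, $C_1=C\cap A$, $C_2=C\cap F$, and $C_3=C\cap B$ are pairwise disjoint.

Take a witness with $S_1\cap C_1=S_3\cap C_3=\emptyset$. If $\pi^1$ had an interior node in $C$, the last such node would belong to $C_1$. Hence $\pi^1$ is clear and $\alpha\in A\cap W$. Symmetrically, $\beta\in B\cap W$. By (a), the witness is forward and $\beta'\notin A^*$.

Consider the portion of $\pi^2$ that starts at its last node in $A^*$. If it were clear, we would have $\beta'\in F$, contradicting (b). So it has an interior node in $C$, and the first such node belongs to $C_2$. □

### 3.2. An Extended Formulation

We build a network $N_d$ that traces $\pi^1$ backward, $\pi^2$ forward, and $\pi^3$ backward.

1. For $v\in V\setminus\{d\}$ and $j=1,2,3$, create a *labeled* arc $e^j_v=(v^j_{\rm in},v^j_{\rm out})$. For each arc $(u,v)$ of $H$, add the arcs $(v^1_{\rm out},u^1_{\rm in})$, $(u^2_{\rm out},v^2_{\rm in})$, and $(v^3_{\rm out},u^3_{\rm in})$.
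2. Create a labeled arc $e^0_d$ from the source to a new node. Join this node to $u^1_{\rm in}$ for each in-neighbor $u\ne d$ of $d$. Join $u^3_{\rm out}$ to the sink for each out-neighbor $u\ne d$ of $d$.
3. Add a reversed copy of $H[W]$, with nodes $\bar v$. Add the arcs $(v^1_{\rm in},\bar v)$ and $(\bar v,v^3_{\rm out})$ for $v\in W$.
4. For each strong component $K$ of $H[W]$, add nodes $K'$ and $K''$. For $v\in K$, add the arcs $(v^1_{\rm in},K')$, $(K',v^2_{\rm out})$, $(v^2_{\rm in},K'')$, and $(K'',v^3_{\rm out})$.

The network has size $O(|V|+|E|)$. Source–sink paths through the nodes of step 3 trace backward witnesses, and those through the nodes of step 4 trace forward witnesses. Every witness is traced by some path. The labeled arcs on such a path are exactly the $e^j_v$ with $v\in S_j$.

Call $y=(y^0,\dots,y^3)$, with each $y^j\in\mathbb R^V_{\ge0}$, a *blocker* if $\sum_jy^j(S_j)\ge1$ for every witness. Define

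$$
P_d=\{x\in\mathbb R^I_{\ge0}:\ x\ge y^0+y^1+y^2+y^3\text{ for some blocker }y\},\qquad
P_{\rm EF}=[0,1]^I\cap\bigcap_{d\in D}P_d.
$$

**Theorem 1.** *Let $c\ge0$. Give each labeled arc $e_v^j$ with $v\in I$ capacity $c_v$, and give all other arcs infinite capacity. Then $\operatorname{opt}_d(c)$ and $\min_{x\in P_d}c^\top x$ both equal the minimum cut capacity of $N_d$. Moreover, $P_{\rm EF}$ is a relaxation contained in $P_{\rm SC}$. It has gap at most $k$ and an extended formulation of size $O(k(|V|+|E|))$.*

**Proof.** By Lemma 2, $P_d$ contains the characteristic vector of every set that covers $d$, and the minimum cut capacity $z$ is finite. The nodes that label the arcs of a minimum cut meet every witness. By Lemma 1(ii), they cover $d$, so $\operatorname{opt}_d(c)\le z$.

Now let $x\in P_d$, with blocker $y$. Give $e_v^j$ length $y_v^j$, and give unlabeled arcs length zero. Every source–sink path has length at least one. Decomposing a maximum flow into paths gives $z\le\sum_j c^\top y^j\le c^\top x$. Therefore

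$$
\operatorname{opt}_d(c)\le z\le\min_{x\in P_d}c^\top x\le\operatorname{opt}_d(c).
$$

For any $d$-pair, Lemma 1(ii) gives $x(p^1\triangle p^2)\ge\sum_jy^j(S_j)\ge1$. Hence $P_{\rm EF}\subseteq P_{\rm SC}$. Taking the union of optimal solutions for the individual desired nodes gives

$$
\operatorname{opt}(c)\le\sum_{d\in D}\operatorname{opt}_d(c), \tag{2}
$$

which is at most $k\,c^\top x$ for $x\in P_{\rm EF}$. Finally, $y\ge0$ is a blocker exactly when the source–sink distance in $N_d$ is at least one. Node potentials express this with one inequality per arc and one more for the sink. □

### 3.3. Comparison with the Set-Covering Formulation

Copying $x\in P_{\rm SC}$ into all three roles shows that $3x\in P_d$. The backward witnesses allow us to save one copy.

**Theorem 2.** *If $x\in P_{\rm SC}$, then $2x\in P_d$ for every $d\in D$. Consequently, $P_{\rm SC}$ has gap at most $2k$.*

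**Proof.** Put $\lambda=1-x_d$. By Lemma 1(i), every witness satisfies

$$
x(S_1)+x(S_2)+x(S_3)\ge\lambda. \tag{3}
$$

For $v\in W$, let $\ell_1(v)$ be the minimum of $x(\operatorname{int}\pi)$ over all $\alpha d$-paths $\pi$ with $\alpha\in W$ and $v\leadsto\alpha$. Let $\ell_3(v)$ be the corresponding minimum over all $d\beta$-paths with $\beta\in W$ and $\beta\leadsto v$. An empty minimum is $+\infty$. Two such paths form a backward witness, so

$$
\ell_1(v)+\ell_3(v)\ge\lambda. \tag{4}
$$

Set $y^0_d=x_d$ and $y^2_v=x_v$ for $v\in W$. Set

$$
y^1_v=\begin{cases}2x_v&v\in R\setminus W,\\ x_v&v\in W,\ \ell_1(v)<\lambda/2,\end{cases}
\qquad
y^3_v=\begin{cases}2x_v&v\in Q\setminus W,\\ x_v&v\in W,\ \ell_3(v)<\lambda/2.\end{cases}
$$

All other entries are zero. The sets $R\setminus W$ and $Q\setminus W$ are disjoint, so (4) gives $\sum_jy^j\le2x$.

Consider a witness. We have $S_1\subseteq R$, $S_2\subseteq W$, and $S_3\subseteq Q$. Suppose that $y^1(S_1)<x(S_1)$. Then some $v\in S_1\cap W$ has $\ell_1(v)\ge\lambda/2$. The last node of $\pi^1$ in $W$ is reachable from $v$ in $H$. The interior nodes after it lie in $R\setminus W$ and have total $x$-weight at least $\ell_1(v)$. Thus $y^1(S_1)\ge\lambda$.

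Symmetrically, $y^3(S_3)<x(S_3)$ implies $y^3(S_3)\ge\lambda$. If neither strict inequality holds, we apply (3). In every case, $\sum_jy^j(S_j)\ge x_d+\lambda=1$. So $y$ is a blocker, and the gap bound follows from Theorem 1 and (2). □

## 4. Lower Bounds for the Set-Covering Formulation

### 4.1. Construction

Fix $k\ge1$, and let $m\ge3$. Asymptotic statements in this section refer to $m\to\infty$. Let $X=[m]^k$, and call $u,v\in X$ *adjacent* if $\|u-v\|_\infty\le1$. In particular, each point is adjacent to itself.

Put $L=m^{k+1}$. The CFG $G_{k,m}$ has a *grid node* $(v,\tau)$ for each $v\in X$ and each *layer* $\tau\in[L]$. Its other nodes are $s$, $t$, and $d_i,b_i$ for $i\in[k]$. Its arcs are:

- $s\to(v,1)$ for every $v\in X$;
- $(u,\tau)\to(v,\tau')$ whenever $u,v$ are adjacent and $\tau<\tau'$;
- $(v,\tau)\to d_i$ if $v_i=1$, and $(v,\tau)\to b_i$ if $v_i=m$;
- $d_i\to b_i$ and $b_i\to t$.

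The graph is acyclic and has $m^{2k+1}+2k+2$ nodes. Let $D=\{d_1,\dots,d_k\}$, and let $I$ consist of the grid nodes and the $b_i$. The exit set can be any $T$ that contains $t$, including $T=V$. Let $Z$ consist of layer 1 and the $b_i$.

**Lemma 3.** *Let $(p^1,p^2)$ be a $d_i$-pair such that $p^1\triangle p^2$ avoids $Z$. Then the grid nodes in $p^1\triangle p^2$ take at least $m-1$ distinct values in coordinate $i$. At most two of them lie in any one layer.*

**Proof.** The common last node of the paths is not $d_i$, so $p^1$ visits $b_i$. By assumption, $p^2$ also visits $b_i$, and the paths use the same node of layer 1. Let $(u,\tau)$ be their common grid node in the highest layer. All later grid nodes on either path lie in $p^1\triangle p^2$.

Coordinate $i$ changes by at most one along an arc. It must reach $1$ on $p^1$ and $m$ on $p^2$. Hence the later nodes take every value other than possibly $u_i$. The second claim holds because each path visits a layer at most once. □

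Thus $I$ is a coverage set, and

$$
x=1\text{ on }Z,\qquad \tfrac1{m-1}\le x\le 1\text{ on }I\setminus Z\quad\Longrightarrow\quad x\in P_{\rm SC}. \tag{5}
$$

The fractional cost of a layer is therefore about $m^{k-1}$. We next show that a coverage set needs about $2k\,m^{k-1}$ nodes in almost every layer.

**Lemma 4.** *Let $C$ be a coverage set of $G_{k,m}$. All but at most $km^k+1$ layers contain at least $m^k-(m-2)^k$ nodes of $C$.*

**Proof.** Again call a path clear if its interior avoids $C$. Define

$$
\begin{aligned}
A_i(\tau)&=\{v\in X:\ (v,\tau)\text{ has a clear path to }d_i\},\\
B_i(\tau)&=\{v\in X:\ (v,\tau)\text{ has a clear path to $b_i$ that avoids }d_i\}.
\end{aligned}
$$

The first set contains every $v$ with $v_i=1$, and the second contains every $v$ with $v_i=m$.

The two sets are disjoint. Otherwise, prepend a common path from $s$ to the two clear paths, and continue both to $t$. This gives a $d_i$-pair whose symmetric difference avoids $C$. Note that this argument applies even when $(v,\tau)\in C$.

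Every out-neighbor of $(v,\tau)$ is an out-neighbor of $(v,\tau-1)$. Hence $A_i(\tau)\subseteq A_i(\tau-1)$ and $B_i(\tau)\subseteq B_i(\tau-1)$. The total size of these $2k$ sets is at most $km^k$. So, for all but at most $km^k+1$ layers $\tau$, we have $\tau\ge2$ and all the inclusions are equalities.

Fix such a layer, write $A_i,B_i$ for its sets, and let $U=\{v:(v,\tau)\notin C\}$. A clear path from $(v,\tau)$ with $v\in U$ stays clear when we prepend $(u,\tau-1)$ for any $u$ adjacent to $v$. Therefore:

> (∗) If $v\in U$ lies in $A_i$, then so does every point adjacent to $v$. The same holds for $B_i$.

For $v\in U$, define a shift $\sigma(v)\in\{-1,0,1\}^k$ by

$$
\sigma_i(v)=\begin{cases}+1&v\in A_i,\\-1&v\in B_i,\\0&\text{otherwise,}\end{cases}
$$

and let $\varphi(v)=v+\sigma(v)$. By (∗) and disjointness, $v\in U\cap A_i$ implies $v_i\le m-2$, and $v\in U\cap B_i$ implies $v_i\ge3$. A point in neither set has $2\le v_i\le m-1$. Thus $\varphi$ maps $U$ into $\{2,\dots,m-1\}^k$.

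We claim that $\varphi$ is injective. If $\varphi(u)=\varphi(v)$, then $u-v=\sigma(v)-\sigma(u)$, so $\|u-v\|_\infty\le2$. If $u$ and $v$ are adjacent, (∗) gives $\sigma(u)=\sigma(v)$, and hence $u=v$. If their distance is two, then for some $i$ one of them lies in $A_i$ and the other in $B_i$. Some point is adjacent to both, and by (∗) it lies in $A_i\cap B_i$, a contradiction. Hence $|U|\le(m-2)^k$. □

**Theorem 3.** *With unit costs on $G_{k,m}$, the ratio of the integer optimum to the optimum over $P_{\rm SC}$ tends to $2k$. Hence the supremum of the gap of $P_{\rm SC}$ over instances with $k$ desired nodes is exactly $2k$.*

**Proof.** By (5) and Lemma 4, the ratio is at least

$$
\frac{(L-km^k-1)\,\bigl(m^k-(m-2)^k\bigr)}{m^k+k+Lm^k/(m-1)}=2k-o(1).
$$

Theorem 2 gives the matching upper bound. □

The supremum is unchanged if we require $I=V$, since we can give $s$, $t$, and the $d_i$ prohibitive costs.

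### 4.2. Adding Valid Inequalities

**Theorem 4.** *Add at most $2^{\lfloor m/5\rfloor-2}$ valid inequalities in the variables $x$ to the polytope $P_{\rm SC}$ of $G_{k,m}$. The resulting relaxation has gap at least $2k-o(1)$, uniformly over the choice of inequalities.*

**Proof.** Let $m\ge16$, $h=\lfloor m/5\rfloor$, and $\eta=2^{-k-2}$. Form $J\subseteq\{2,\dots,L\}$ by including each layer independently with probability $\eta$. Let $x^J$ equal $1/(m-1)$ on the layers in $J$ and $1$ elsewhere. By (5), $x^J\in P_{\rm SC}$. We show that a fixed valid inequality cuts off $x^J$ with probability at most $2^{-h}$.

Write the inequality as $\sum_vw_v(1-x_v)\le\gamma$. Replacing the negative coefficients by zero preserves validity, because coverage sets are closed under adding nodes. It also strengthens the inequality on $[0,1]^I$. So assume $w\ge0$.

Let $w(\tau)$ be the total weight of layer $\tau$. Partition $\{2,\dots,L\}$ into the set $\mathcal H$ of the $h$ heaviest layers and the set $\mathcal L$ of the rest. Put $\theta=\min_{\tau\in\mathcal H}w(\tau)$ and $\omega=\sum_{\tau\in\mathcal L}w(\tau)$.

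Halving each coordinate partitions $X$ into $2^k$ boxes of side at most $\lceil m/2\rceil$. The nodes of $\mathcal L$ over one of these boxes have weight at least $2^{-k}\omega$. Leave these nodes and all layers of $\mathcal H$ unprobed, and probe the rest of $I$. Since $2h+\lceil m/2\rceil<m-1$, Lemma 3 shows that this is a coverage set. Hence

$$
\gamma\ge\sum_{\tau\in\mathcal H}w(\tau)+2^{-k}\omega.
$$

If $\theta=0$, then $\omega=0$ and every $x^J$ satisfies the inequality. Otherwise, a violation implies

$$
\Xi:=\sum_{\tau\in J\cap\mathcal L}\frac{w(\tau)}\theta-|\mathcal H\setminus J|-\frac{2^{-k}\omega}\theta>0.
$$

For $z\in[0,1]$, we have $1+\eta(e^z-1)\le e^{2\eta z}$. By independence,

$$
\Pr[\Xi>0]\le\mathbb E\,e^{\Xi}\le e^{(2\eta-2^{-k})\omega/\theta}\,(\eta+e^{-1})^h\le2^{-h}.
$$

By the union bound, $x^J$ satisfies all the added inequalities with probability at least $3/4$. Also, $|J|\ge\eta L/2$ with probability $1-o(1)$. Fix $J$ with both properties. Assign cost one to the nodes in its layers and cost zero to the others. Lemma 4 bounds the gap from below by

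$$
\frac{(|J|-km^k-1)\,\bigl(m^k-(m-2)^k\bigr)}{|J|\,m^k/(m-1)}=2k-o(1).\qquad\square
$$

### 4.3. Chvátal–Gomory Cuts

A solver chooses its cuts after seeing the costs, so Theorem 4 does not apply to it. For one desired node, we can also treat a standard family of such cuts. The *Chvátal–Gomory closure* of a polytope $P$ is defined by all inequalities $a^\top x\ge\lceil\gamma\rceil$ such that $a$ is integral and $a^\top x\ge\gamma$ holds on $P$. Let $P^{(r)}$ be the result of applying this operation $r$ times to $P_{\rm SC}$.

**Lemma 5.** *On $G_{1,m}$, let $a^\top x\ge p$ be valid, where $p$ is a positive integer and $a\in\mathbb Z^I_{\ge0}$ vanishes on $Z$. Then $\|a\|_1\ge p(m-1-p)$.*

**Proof.** Apply Theorem 1 with costs $a$, and decompose an integral maximum flow. We obtain $p$ witnesses, possibly repeated, such that for each $j$ a node $v\in I$ lies in part $S_j$ of at most $a_v$ of them.

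The graph is acyclic, so each witness is forward, with $\alpha'=\alpha$ and $\beta'=\beta\in\{b_1,t\}$. Layer 1 has capacity zero, so $\alpha\neq s$. Thus $\alpha$ is a grid node $(u,\tau)$. For each value below $u$, put a *left mark* on the first node of $\pi^1$ with that value. For each value above $u$, put a *right mark* on the first node of $\pi^2$ with that value. Each witness places $m-1$ marks.

As the layer increases, the left marks of a witness have strictly decreasing values, and its right marks have strictly increasing values. Hence the left marks of one witness and the right marks of any witness share at most one node. Let $l_v$ and $r_v$ count the left and right marks on $v$. Then $\sum_vl_vr_v\le p^2$, and

$$
\|a\|_1\ge\sum_v\max(l_v,r_v)\ge\sum_v(l_v+r_v-l_vr_v)\ge p(m-1)-p^2.\qquad\square
$$

Following an idea of Bienstock and Zuckerberg (2006), we handle cuts with large right-hand sides by scaling.

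**Theorem 5.** *Let $r=o(m)$. With unit costs on $G_{1,m}$, the ratio of the integer optimum to the optimum over $P^{(r)}$ is $2-o(1)$.*

**Proof.** We may assume $r\ge1$. Put $q=\lceil\sqrt{rm}\rceil$ and $\lambda_j=(1+1/q)^j/(m-1-q)$. Then $\lambda_r=(1+o(1))/m$. For $j\le r$ and large $m$, let $\mathcal B_j$ be the box of vectors that equal one on $Z$ and lie in $[\lambda_j,1]$ elsewhere. We prove by induction that $\mathcal B_j\subseteq P^{(j)}$. The case $j=0$ follows from (5).

Let $j<r$, and let $a^\top x\ge\gamma$ hold on $P^{(j)}$, with $a$ integral. Let $a^+$ be the positive part of $a$ on $I\setminus Z$, extended by zero on $Z$. Put $\omega=\sum_v(a_v-a_v^+)$ and $p=\lceil\gamma\rceil-\omega$. The minimum of $a^\top x$ over $\mathcal B_i$ is $\lambda_i\|a^+\|_1+\omega$. By induction, $\lambda_j\|a^+\|_1>p-1$. We must show that $\lambda_{j+1}\|a^+\|_1\ge p$.

The inequality $(a^+)^\top x\ge p$ is valid. To see this, enlarge any coverage set by all nodes at which $a^+$ vanishes, and apply $a^\top x\ge\lceil\gamma\rceil$. If $p\le0$, there is nothing to prove. If $1\le p\le q$, Lemma 5 gives $\lambda_0\|a^+\|_1\ge p$. If $p>q$, then

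$$
\lambda_{j+1}\|a^+\|_1>(1+1/q)(p-1)\ge p.
$$

This completes the induction.

The optimum over $P^{(r)}$ is therefore at most $m+1+Lm\lambda_r=(1+o(1))L$. By Lemma 4, the integer optimum is at least $2(L-m-1)$. By Theorem 2, the ratio is at most two. □

## 5. A Lower Bound for Extended Formulations

We now show that the factor $k$ in Theorem 1 is optimal among relaxations of polynomial size.

### 5.1. Construction

A *positioned graph* is an acyclic digraph $\Gamma$ whose nodes have positions in $X=[m]^k$, such that every arc joins adjacent positions. A *crossing* is a path on which some coordinate starts at $1$ and ends at $m$. A *multicut* is a set of nodes and arcs that meets every crossing.

To obtain a CFG $G(\Gamma)$, subdivide each arc of $\Gamma$ and identify the arc with its new node. Add the paths $\langle s,a_i,d_i,b_i,t\rangle$ for $i\in[k]$. Add arcs from $a_i$ to the nodes of $\Gamma$ whose $i$th coordinate is $1$, and arcs to $b_i$ from those whose $i$th coordinate is $m$. Take $T=\{t\}$, $D=\{d_1,\dots,d_k\}$, and $I=V\setminus(D\cup\{s,t\})$. This CFG is acyclic.

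The only $st$-path through $d_i$ is $\langle s,a_i,d_i,b_i,t\rangle$. The other $st$-paths through both $a_i$ and $b_i$ correspond exactly to the crossings in coordinate $i$. Thus every coverage set contains a multicut. Conversely, every multicut becomes a coverage set when all the $a_i$ and $b_i$ are added.

**Lemma 6.** *For all $k$, $m\ge3$, and $\delta\in(0,1)$, there is $\kappa\ge1$ with the following property. For every $g$, there is a positioned graph with $N$ nodes, for some $N\ge1$, and at most $\kappa N$ arcs, whose undirected girth exceeds $g$ and whose multicuts all have size at least $(1-(1-1/m)^k-\delta)N$.*

**Proof.** Put $\xi=\delta/3$. As a template, take the grid nodes of Section 4.1 and the arcs among them, now with $L=\lceil(km^k+1)/\xi\rceil$ layers. Let $N_0=Lm^k$. Replace each template node by a *cloud* of $M$ nodes with the same position, so that $N=N_0M$. For each template arc, include each of the $M^2$ corresponding arcs independently with probability $\kappa_0/M$, where $\kappa_0=16N_0/\xi^2$ and $M$ is large.

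Take two clouds joined in the template, and a subset of size at least $\xi M$ in each. The expected number of arcs between the subsets is at least $16N$. By the Chernoff bound, there are fewer than $8N$ with probability at most $e^{-2N}$. There are at most $N_0^24^M$ choices of subsets. So, with probability $1-o(1)$ as $M\to\infty$, every choice has at least $8N$ arcs.

By Markov's inequality, there are at most $\kappa N$ arcs in total with probability at least $3/4$, where $\kappa=4N_0\kappa_0$. The expected number of undirected cycles of length at most $g$ is at most $\sum_{j\le g}(N_0\kappa_0)^j$, which does not depend on $M$. For large $M$, we can therefore fix an outcome that satisfies both arc bounds and has at most $N$ short cycles. Delete one arc from each short cycle. Every choice of subsets retains more than $N$ arcs.

Let $K$ be a minimum multicut, so $|K|\le N$. Call a cloud *open* if at least $2\xi M$ of its nodes lie outside $K$. No crossing of the template consists of open clouds. Indeed, suppose that at least $\xi M$ nodes of one cloud on such a crossing are reachable from the first cloud while avoiding $K$. Fewer than $\xi M$ nodes of the next cloud lack an arc outside $K$ from these nodes. So at least $\xi M$ nodes of the next cloud are reachable too. Induction gives a crossing that avoids $K$, a contradiction.

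We count the open clouds by a one-sided version of Lemma 4. Let $A_i(\tau)$ be the set of $v$ such that some template path starts with $i$th coordinate $1$, ends at $(v,\tau)$, and has all clouds open except possibly the last. This set contains every $v$ with $v_i=1$, and $A_i(\tau)\subseteq A_i(\tau+1)$. For all but at most $km^k+1\le\xi L$ layers, we have $\tau<L$ and $A_i(\tau)=A_i(\tau+1)$ for every $i$.

In such a layer, if $(v,\tau)$ is open and $v\in A_i(\tau)$, then $v_i<m$ and every point adjacent to $v$ lies in $A_i(\tau)$. Shift each open position $v$ up by one in the coordinates $i$ with $v\in A_i(\tau)$. The images lie in $\{2,\dots,m\}^k$. Two positions with the same image are adjacent, so they have the same shift and coincide. The layer thus has at most $(m-1)^k$ open clouds.

It follows that at most $((1-1/m)^k+\xi+2\xi)N$ nodes lie outside $K$. □

The fraction $1-(1-1/m)^k$ also occurs in the related torus problem of Bollobás et al. (2008).

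### 5.2. Proof of the Lower Bound

Let $Y$ be the node set of a positioned graph. As in Svensson (2013) and Lee (2017), we obtain cuts from cyclic labels. For $\theta\in\mathbb Z_m^Y$, let $K(\theta)$ consist of the nodes $u$ with $\theta_u=0$ and the arcs $(u,v)$ with $\theta_v\ne\theta_u+1$. A crossing has at least $m$ nodes, so $K(\theta)$ is a multicut. For the graph of Lemma 6, define

$$
f(\theta)=|K(\theta)|-(1/m+2\delta)N. \tag{6}
$$

An *$r$-junta* is a function that depends on at most $r$ coordinates. The next proof uses local distributions on forests, following Fernandez de la Vega and Kenyon-Mathieu (2007). An expectation without a subscript is uniform.

**Lemma 7.** *Let $r\ge2$. If $g$ is large enough in terms of $r,m,\delta,\kappa$, then $f$ is not a sum of nonnegative $r$-juntas.*

**Proof.** Put $\eta=\delta/\kappa$. Choose a positive integer $\Lambda$ such that $\zeta=r^2(1-\eta)^\Lambda$ satisfies $4\zeta m^r(1+\kappa)<\delta$. Let $g\ge r^2\Lambda$.

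For $S\subseteq Y$ with $|S|\le r$, let $F_S$ be the union of $S$ and all simple undirected paths of length at most $\Lambda$ between nodes of $S$. Each pair of nodes has at most one such path. So $F_S$ has at most $g$ edges and is a forest. Delete each of its edges independently with probability $\eta$. On each remaining component, independently choose a uniform labeling among the $m$ that satisfy $\theta_v=\theta_u+1$ on all its arcs $(u,v)$. Let $\mu_S$ be the resulting distribution of labels on $S$.

For $S'\subseteq S$, use the same deletions in $F_S$ and $F_{S'}$. The conditional distributions on $S'$ agree unless a path of $F_S$ of length greater than $\Lambda$ between two nodes of $S'$ survives. Hence $\mu_{S'}$ is within total variation distance $\zeta$ of the marginal of $\mu_S$.

For each character $\chi$ of $\mathbb Z_m^Y$ whose support $S'$ has size at most $r$, put $\Phi(\chi)=\mathbb E_{\mu_{S'}}\chi$. Extend $\Phi$ linearly. A function $h$ that depends only on $S$ has at most $m^r$ nonzero Fourier coefficients, each of modulus at most $\mathbb E|h|$. Therefore

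$$
|\Phi(h)-\mathbb E_{\mu_S}h|\le2\zeta m^r\,\mathbb E|h|. \tag{7}
$$

If $f$ were a sum of nonnegative $r$-juntas, (7) would give

$$
\operatorname{Re}\Phi(f)\ge-2\zeta m^r\,\mathbb Ef\ge-2\zeta m^r(1+\kappa)N>-\delta N/2.
$$

On the other hand, $|K(\theta)|$ is a sum of $N$ node indicators and at most $\kappa N$ arc indicators. Under their own local distributions, the former have mean $1/m$ and the latter have mean at most $\eta$. By (6) and (7),

$$
\operatorname{Re}\Phi(f)\le-\delta N+2\zeta m^r(1+\kappa)N<-\delta N/2,
$$

a contradiction. □

The following is a version of the lifting theorem of Chan et al. (2016). We include a proof for our setting. For $\Theta\in\mathbb Z_m^{Y\times[n]}$ and $j\in[n]^Y$, write $\Theta|_j=(\Theta_{u,j_u})_{u\in Y}$.

**Lemma 8.** *Fix $Y$, $m$, $r$, and $f:\mathbb Z_m^Y\to\mathbb R_{\ge0}$. Suppose that, for infinitely many $n$, there are at most $n^r$ nonnegative functions whose conic hull contains $\Theta\mapsto f(\Theta|_j)$ for every $j\in[n]^Y$. Then $f$ is a sum of nonnegative $r$-juntas.*

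**Proof.** Discard zero functions and normalize the others to have mean one, so that they are probability densities $q_l$. Write

$$
f(\Theta|_j)=\sum_l\lambda_l(j)\,q_l(\Theta),\qquad\lambda_l(j)\ge0. \tag{8}
$$

Then $\sum_l\lambda_l(j)\le\|f\|_\infty$. Call $q_l$ *flat* if $\|q_l\|_\infty\le n^{r+1}$. Every other density has coefficient at most $\|f\|_\infty/n^{r+1}$, so these coefficients sum to at most $\|f\|_\infty/n$.

Fix $\gamma>0$ and a flat $q_l$. For a set $J$ of coordinates, let $\mathcal D(J)$ be the relative entropy of its marginal on $J$ with respect to the uniform distribution. We have $0\le\mathcal D(J)\le(r+1)\ln n$. Starting from the empty set, repeatedly add at most $|Y|$ coordinates whenever this increases $\mathcal D$ by more than $\gamma$. The process ends with a set $J_l$ of size $O(\log n)$.

For any set $S$ of $|Y|$ coordinates, $\mathcal D(J_l\cup S)-\mathcal D(J_l)\le\gamma$. This difference is the relative entropy of the marginal on $J_l\cup S$ with respect to the marginal on $J_l$ extended uniformly. By Pinsker's inequality, the marginal density on $S$ is within $L^1$ distance $\sqrt{2\gamma}$ of the marginal density on $S\cap J_l$.

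Choose $j$ uniformly at random, and put $S_j=\{(u,j_u):u\in Y\}$. Then

$$
\Pr[\,|S_j\cap J_l|>r\,]\le2^{|Y|}(|J_l|/n)^{r+1}=o(n^{-r}).
$$

For large $n$, some $j$ thus has $|S_j\cap J_l|\le r$ for every flat $q_l$. Average (8) over the coordinates outside $S_j$. This places $f$ within $L^1$ distance $\|f\|_\infty(\sqrt{2\gamma}+1/n)$ of the cone generated by the nonnegative $r$-juntas. That cone is finitely generated, hence closed. Let $n\to\infty$ and then $\gamma\to0$. □

**Theorem 6.** *Let $k\ge2$, $1\le\rho<k$, and let $\nu$ be a positive integer. There are arbitrarily large acyclic instances with $k$ desired nodes on which no relaxation with gap at most $\rho$ has an extended formulation of size at most $|V|^\nu$.*

**Proof.** Choose $m$ large and then $\delta$ small, so that

$$
1-(1-1/m)^k-\delta\ \ge\ \rho\,(1/m+2\delta). \tag{9}
$$

Put $r=2\nu+1$. Take $\Gamma$ from Lemma 6, with girth large enough for Lemma 7. By (9), $f\ge0$. Form $\Gamma_n$ by replacing each node with $n$ copies and each arc with all $n^2$ corresponding arcs. The CFG $G(\Gamma_n)$ has $O(n^2)$ nodes. Suppose that, for infinitely many $n$, it has a relaxation with gap at most $\rho$ and an extended formulation of size at most $|V|^\nu$.

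Each $j\in[n]^Y$ selects a copy of $\Gamma$ in $\Gamma_n$. Let $c^j$ be one on the nodes and arcs of this copy and zero elsewhere. Every coverage set contains a multicut of the copy. By Lemma 6, (1), and (9), the inequality

$$
(c^j)^\top x-(1/m+2\delta)N\ge0 \tag{10}
$$

holds on the relaxation.

Each labeling $\Theta$ of $\Gamma_n$ gives the coverage set $K(\Theta)\cup\{a_i,b_i:i\in[k]\}$. At this set, the left side of (10) equals $f(\Theta|_j)$. Fix a lift of each such set to the extended formulation. The slack of each inequality is then a nonnegative function of $\Theta$.

By Farkas' lemma, as in Yannakakis (1991), every function $\Theta\mapsto f(\Theta|_j)$ is a nonnegative combination of these slack functions and the constant function one. For large $n$, there are at most $|V|^\nu+1\le n^r$ of them. Lemma 8 now contradicts Lemma 7. □

## 6. Conclusion

With $k$ desired nodes, the worst-case gap of the set-covering formulation is $2k$. The best worst-case gap attainable by cost-independent linear relaxations of polynomial size is $k$, and it is reached by giving each role of a probe its own variable.

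These are worst-case statements. Our examples have large out-degrees, and their desired nodes cannot be probed cheaply. They are consistent with the good performance reported by Michini et al. (2024), whose experiments use $I=D$. We have not evaluated the extended formulation computationally. We also leave open the worst-case gap after a bounded number of Chvátal–Gomory rounds when $k\ge2$.
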